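# A Short Proof of Change Point Localization for High-dimensional Linear Models with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Yang, Zhang and Liu, which localizes change points in high-dimensional linear regression by dynamic programming with a composite quantile loss. We bound the fitted cost of an interval from below by the variance of the true coefficients on it. A single comparison with the true partition then gives both the number and the locations of the change points. No cone condition, population minimizer or classification of intervals by their number of change points is needed. The printed theorem requires one correction: when segments of every length are allowed, it is false for noise without an exponential moment. We prove it for the unchanged estimator whenever such a moment exists, and without any moment condition once a minimum segment length is imposed. The signal condition and the localization error are the original ones.

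**Keywords:** High dimensions, Change point detection, Composite quantile regression, Heavy tail, Dynamic programming

## 1. Introduction

Regression relationships observed over a long period seldom stay fixed, and locating their breaks is a basic task in the analysis of ordered data. The task is harder when the covariates are numerous and the noise produces outliers. We consider the model

$$Y_i=X_i^\top\beta_i^0+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $X_i\in\mathbb R^p$ are i.i.d. with mean zero and covariance $\Sigma$, and the $\varepsilon_i$ are i.i.d. and independent of the covariates. For integers $0=\eta_0<\eta_1<\dots<\eta_{M+1}=n$, we have $\beta_i^0\ne\beta_{i+1}^0$ exactly when $i\in\{\eta_1,\dots,\eta_M\}$.

For light-tailed noise, [12] combined the Lasso with dynamic programming, [15] sharpened the localization error, and [18] allowed temporal dependence. For quantile losses, [11] treated one change point and [17] treated several. Recently, [5] used truncation to locate one change when both the design and the noise have few moments.

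Our subject is the work of Yang, Zhang and Liu [19], whose dynamic programming algorithm (DPA) uses the composite quantile regression (CQR) loss of [22]. Their main result, [19, Theorem 5], asserts that for sparsity $d_0$ and minimal jump $\kappa$, the DPA recovers $M$ and has localization error $O(Md_0^2\log(n\vee p)/\kappa^2)$, with no moment condition on the noise. Our comments refer to that manuscript. We have not examined the journal version [20], and we do not treat the separate result on binary segmentation, [19, Theorem 6].

Our contributions are the following. **(i)** We derive the theorem from one lemma on segment costs, whose proof treats all long intervals alike. The only outside inputs are four textbook inequalities. **(ii)** We show that the printed statement fails for every noise law without an exponential moment, including the Cauchy and Student laws. We prove it for the printed estimator under an exponential moment, with constants depending on that moment. We prove it with no moment condition when segments have length at least of order $d_0\log(n\vee p)$, the restriction that [19] already places on binary segmentation. **(iii)** The argument bounds the sum of the localization errors rather than only their maximum. It also dispenses with the restricted nonlinearity assumption added in the appendix of [19].

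Section 2 defines the loss and Section 3 the estimator. Section 4 states the results and compares the proof with earlier ones, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $n\ge3$ and $L=\log(n\vee p)$. An interval is a nonempty set $I=(s,e]=\{s+1,\dots,e\}\subset(0,n]$. We write $v_T$ for the restriction of a vector $v$ to the coordinates in $T$.

## 2. Preliminary

The jump sizes and the minimal spacing are

$$\kappa_m=\|\beta^0_{\eta_m+1}-\beta^0_{\eta_m}\|_2,\qquad \kappa=\min_{1\le m\le M}\kappa_m,\qquad \Delta=\min_{1\le m\le M+1}(\eta_m-\eta_{m-1}),$$

with $\kappa=\infty$ if $M=0$. As in [15], the minima include the last jump and the last segment, which the indexing in [19] omits.

Fix $0<\tau_1<\dots<\tau_K<1$, and let $b_k^0$ be the $\tau_k$-quantile of the noise distribution function $F$. Write $\theta=(\beta,b)\in\mathbb R^{p+K}$ and $\theta_i^0=(\beta_i^0,b^0)$. Let $Z_{ik}\in\mathbb R^{p+K}$ be $X_i$ followed by the $k$-th unit vector of $\mathbb R^K$. With the check function $\rho_\tau(t)=\tau t_++(1-\tau)t_-$, the CQR loss is

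$$\ell_i(\theta)=\frac1K\sum_{k=1}^K\rho_{\tau_k}(Y_i-Z_{ik}^\top\theta),\qquad \mathcal L_n(I,\theta)=\sum_{i\in I}\ell_i(\theta).$$

The fit on $I$ is any

$$\widehat\theta_I\in\arg\min_{\theta=(\beta,b)}\Big\{\mathcal L_n(I,\theta)+\lambda\sqrt{|I|\vee L}\,\|\beta\|_1\Big\}.\tag{2.1}$$

## 3. Methodology

Given $\gamma>0$ and $1\le\zeta\le n$, let

$$\widehat{\mathcal I}\in\arg\min_{\mathcal I}\Big\{\sum_{I\in\mathcal I}\mathcal L_n(I,\widehat\theta_I)+\gamma|\mathcal I|\Big\},\tag{3.1}$$

where $\mathcal I$ ranges over the partitions of $(0,n]$ into intervals of length at least $\zeta$. The interior cut points of $\widehat{\mathcal I}$ are the estimates $\widehat\eta_1<\dots<\widehat\eta_{\widehat M}$. Dynamic programming [7] solves (3.1) with $O(n^2)$ fits.

The estimator analyzed in [19] is the case $\zeta=1$, which we call the unrestricted DPA.

## 4. Main results

### 4.1. Basic assumptions and useful lemma

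We use the three assumptions of [19].

**Assumption 1** (Sparsity support). All $\beta_i^0$ vanish outside a common set $\mathcal S$ of size $d_0\ge1$, and $\max_i\|\beta_i^0\|_\infty\le C_\beta$.

**Assumption 2** (Design matrix). The eigenvalues of $\Sigma$ lie in $[\underline\rho,\bar\rho]\subset(0,\infty)$, and $\|X_i\|_\infty\le\mathfrak M$ almost surely, where $\mathfrak M\ge1$.

**Assumption 3** (Underlying distribution). Put $B=2d_0C_\beta$. The noise has a continuously differentiable density $f$ such that (i) $f\le\bar f$; (ii) $|f'|\le\bar f'$; (iii) almost surely, $f(b_k^0+X_i^\top u)\ge\underline f>0$ for all $i$, $k$ and $\|u\|_1\le B$.

The proofs do not use the derivative of $f$. Unless stated otherwise, constants are positive and depend only on $K$ and the constants in these assumptions.

Let $U_i=\ell_i(\theta_i^0)$. These variables are i.i.d. and satisfy

$$K^{-1}\min\{\tau_1,1-\tau_1\}\,|\varepsilon_i-b_1^0|\le U_i\le\max_k|\varepsilon_i-b_k^0|.\tag{4.1}$$

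For the unrestricted DPA only, we will assume that

$$\mathbb E\exp(U_1/\sigma)\le2\quad\text{for some }\sigma>0.\tag{4.2}$$

By (4.1), this is equivalent to $\mathbb Ee^{a|\varepsilon_1|}<\infty$ for some $a>0$.

For $h=(u,v)\in\mathbb R^{p+K}$, define the prediction norm by

$$\|h\|^2=\frac1K\sum_{k=1}^K\mathbb E(Z_{1k}^\top h)^2=u^\top\Sigma u+\|v\|_2^2/K,$$

and let $\langle\cdot,\cdot\rangle$ be its inner product. For an interval $I$, put

$$\bar\theta_I=\frac1{|I|}\sum_{i\in I}\theta_i^0,\qquad V_I=\sum_{i\in I}\|\theta_i^0-\bar\theta_I\|^2,\qquad H_I=\mathcal L_n(I,\widehat\theta_I)-\sum_{i\in I}U_i.$$

Thus $V_I=0$ exactly when the coefficients are constant on $I$. Since $\sum_{i=1}^nU_i$ does not depend on the partition, $\widehat{\mathcal I}$ minimizes $\sum_{I\in\mathcal I}(H_I+\gamma)$.

**Lemma 1** (Segment cost). *Under Assumptions 1–3, there are constants $c_1,C_1,C_\lambda,C_\zeta$ with the following property. Let $\lambda\ge C_\lambda\sqrt L$ and $\delta=C_1\lambda^2d_0$. With probability at least $1-(n\vee p)^{-1}$, every interval with $|I|\ge C_\zeta\lambda^2$ satisfies*

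$$H_I\ge c_1V_I-\delta,\qquad\text{and}\qquad H_I\le\delta\ \text{ if }V_I=0.\tag{4.3}$$

*Under (4.2), the length restriction can be dropped, with $C_1$ depending also on $\sigma$.*

### 4.2. The consistency of the DPA

**Theorem 2.** *Under Assumptions 1–3, there are constants $C_\gamma,c_\gamma,C_\epsilon$ with the following property. Suppose that*

$$\lambda\ge C_\lambda\sqrt L,\qquad C_\gamma(M+1)\lambda^2d_0\le\gamma\le c_\gamma\Delta\kappa^2,$$

*and that one of the following holds:*

*(a) $C_\zeta\lambda^2\le\zeta\le\Delta$;*

*(b) $\zeta=1$ and (4.2) holds, in which case the constants may depend also on $\sigma$.*

*Then, with probability at least $1-(n\vee p)^{-1}$, every minimizer of (3.1) satisfies*

$$\widehat M=M\qquad\text{and}\qquad\sum_{m=1}^M\kappa_m^2\,|\widehat\eta_m-\eta_m|\le C_\epsilon M\lambda^2d_0.$$

The tuning of [19] gives the corrected form of [19, Theorem 5].

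**Corollary 3.** *Suppose that Assumptions 1–3 hold and, if $M\ge1$, that*

$$\Delta\kappa^2\ge C_{snr}Md_0^2L^{1+\xi}\tag{4.4}$$

*for fixed $C_{snr},\xi>0$. Take $\lambda=C_\lambda\sqrt{d_0L}$ and $\gamma=C_\gamma C_\lambda^2(M+1)d_0^2L$. Take either $\zeta=C_\zeta C_\lambda^2d_0L$, with no moment condition, or $\zeta=1$ under (4.2). Then, with probability at least $1-C(n\vee p)^{-1}$,*

$$\widehat M=M\qquad\text{and}\qquad\max_m|\widehat\eta_m-\eta_m|\le C_\epsilon C_\lambda^2\,Md_0^2L/\kappa^2.$$

*Here $C$ may depend also on $C_{snr}$ and $\xi$. If $C_{snr}$ is a large enough constant, then $C=1$, and $\xi=0$ is allowed.*

**Remark 4.** Assumption 3(iii) forces $f\ge\underline f$ on an interval of length $4d_0C_\beta\sqrt{\underline\rho}$ (see Appendix C.2), so it implicitly bounds $d_0$. Our proof does not exploit this. Theorem 2(a) and its proof remain valid with any positive $B\ge\max_{i,j}\|\beta_i^0-\beta_j^0\|_1$ in Assumption 3, provided that $C_\zeta\lambda^2$ is replaced by the right side of (C.1). With $B$ bounded, that version allows $d_0\to\infty$.

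### 4.3. The inconsistency of the unrestricted DPA

A segment consisting of one observation is fitted exactly by $\beta=0$ and $b_1=\dots=b_K=Y_i$. Hence $H_{\{i\}}=-U_i$, and isolating a large observation saves more than the two extra cuts cost. This mechanism was identified for univariate data in [6, Theorem 2.1]. It is missed in [19, Lemma 7], which asserts a bound on $|H_I|$ but proves only the upper bound on $H_I$.

**Proposition 5.** *Let $p=d_0=M=1$, let $X_i$ be uniform on $\{-1,1\}$, and let $\beta_i^0$ jump from $0$ to $C_\beta$ at $\eta_1=\lfloor n/2\rfloor$. Fix a noise law satisfying Assumption 3. Take $\zeta=1$, $0\le\lambda=O(\sqrt{\log n})$ and $\gamma=O(\log n)$. Let $\pi_n$ be the probability that some minimizer of (3.1) has $\widehat M=1$ and $|\widehat\eta_1-\eta_1|\le n/4$. If the noise has no exponential moment, then $\liminf_n\pi_n=0$. For Cauchy or Student noise, $\pi_n\to0$.*

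For large $n$, this example meets every hypothesis of [19, Theorem 5], whatever constants are used in $\lambda$ and $\gamma$. A noise law that satisfies Assumption 3 for some design also satisfies it here when $C_\beta$ is small. Thus the tail condition in Theorem 2(b) cannot be weakened.

### 4.4. Comparisons with related work

[19] follows the scheme of [15], through eleven lemmas and two propositions. It first studies the Lasso around the population minimizer of the loss on a mixed interval, using a cone condition and a restricted nonlinearity assumption. It then treats intervals with zero, one, two, and at least three change points separately. A last step, whose proof is referred to [15], identifies $\widehat M$.

We center the analysis at the plain average $\bar\theta_I$, which is sparse by construction. For least squares its slope part is the population minimizer, and it is used in that role in [12, 15]. For quantile loss it need not minimize the risk. However, its excess risk is $O(V_I)$, while the excess risk of every parameter is at least of order $V_I$. These two facts replace the analysis of the minimizer and give the same bound for any number of change points in $I$.

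[14, Lemma 1] is the closest general result that we know. It also centers the costs at the true parameters, imposes a minimum length, and needs only a lower bound on strongly mixed intervals. In addition, it requires a two-sided approximation of the minimal population risk on nearly homogeneous intervals, and its proof is a case analysis. In return, it avoids the factor $M$ in $\gamma$ and in the maximal error. The theorem of [19] contains that factor, and for it the two inequalities in (4.3) suffice.

Several ingredients are borrowed. Comparison with the true partition is classical for least squares [9, 21], and minimum segment lengths are standard [1]. Localizing a penalized estimator by convexity is the device of [16]; see also [4, Chapter 6]. Symmetrization and contraction are applied to the check loss in [2]. The integral formula for the quantile risk follows from Knight's identity [8], and a Huber-type lower bound for this risk appears in [13]. We use that bound in its dual form, which makes the cross terms at $\bar\theta_I$ cancel.

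## 5. Summary

The consistency of the CQR-based DPA follows from a variance lower bound on segment costs and one comparison of partitions. Moments of the noise matter only on short segments. When these are excluded, no moment is needed. When segments of every length are allowed, an exponential moment is necessary and sufficient for the theorem.

## Appendix A. Useful lemmas

Define the excess loss and the excess risk by

$$G_I(\theta)=\sum_{i\in I}\{\ell_i(\theta)-\ell_i(\theta_i^0)\},\qquad R_I(\theta)=\mathbb EG_I(\theta),$$

so that $H_I=G_I(\widehat\theta_I)$. The check function is 1-Lipschitz, which gives $|\ell_i(\theta)-\ell_i(\theta')|\le\mathfrak M\|\theta-\theta'\|_1$. In particular, $R_I$ is finite for every noise law.

Let $T$ consist of $\mathcal S$ and the $K$ intercept coordinates, and put $A=K^2+1/\underline\rho$. By the Cauchy–Schwarz inequality,

$$\|h_T\|_1^2\le(d_0/\underline\rho+K^2)\|h\|^2\le Ad_0\|h\|^2.\tag{A.1}$$

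When $I$ is fixed, write $g_i=\bar\theta_I-\theta_i^0$ for $i\in I$. These vectors are supported on $T$, sum to zero, and satisfy $\|g_i\|_1\le B$ and $\sum_i\|g_i\|^2=V_I$.

**Lemma 6** (Risk). *There is a constant $c_0$ such that, for every interval $I$ and every $h\in\mathbb R^{p+K}$,*

$$R_I(\bar\theta_I)\le\frac{\bar f}2V_I,\qquad R_I(\bar\theta_I+h)\ge c_0\Big(V_I+\frac{|I|\,\|h\|^2}{1+\|h\|_1/B}\Big).$$

**Lemma 7** (Deviation). *There is a constant $C_0$ such that, for each fixed $I$ and $r>0$ with $d_0V_I\le|I|r^2$, with probability at least $1-(n\vee p)^{-3}$,*

$$N_I(r):=\sup_{\|h\|_1\le r}\big|G_I(\bar\theta_I+h)-R_I(\bar\theta_I+h)\big|\le C_0\,r\sqrt{|I|L}.$$

Lemma 7 uses the following standard inequalities, in which the $\omega_i$ are independent random signs, independent of everything else.

* *Symmetrization* [4, Theorem 14.3]. For independent bounded processes $W_i(h)$, we have $\mathbb E\sup_h|\sum_i\{W_i(h)-\mathbb EW_i(h)\}|\le2\,\mathbb E\sup_h|\sum_i\omega_iW_i(h)|$.
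* *Contraction* [10, Theorem 4.12]. If the $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, and $t$ ranges over a bounded set, then $\mathbb E\sup_t|\sum_i\omega_i\phi_i(t_i)|\le2\,\mathbb E\sup_t|\sum_i\omega_it_i|$.
* *Maximal inequality* [3, Section 2.5]. For fixed $z_1,\dots,z_m\in[-\mathfrak M,\mathfrak M]^q$, we have $\mathbb E\|\sum_i\omega_iz_i\|_\infty\le\mathfrak M\sqrt{2m\log(2q)}$.
* *Bounded differences* [3, Theorem 6.2]. If a function $N$ of independent variables changes by at most $2a_i$ when the $i$-th variable is changed, then $\mathbb P(N>\mathbb EN+x)\le\exp\{-x^2/(2\sum_ia_i^2)\}$ for $x>0$.

## Appendix B. Proof of main results

### Appendix B.1. Proof of Theorem 2

Put $c_2=c_1\underline\rho/2$, $C_\gamma=4C_1$ and $c_\gamma=c_2/4$. The conditions on $\gamma$ become

$$2(M+1)\delta\le\gamma/2,\qquad c_2\kappa^2\Delta/2\ge2\gamma.\tag{B.1}$$

Work on the event of Lemma 1. In both cases (a) and (b), the true partition is admissible and (4.3) holds on every admissible interval. Comparing $\widehat{\mathcal I}$ with the true partition gives

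$$c_1\sum_{I\in\widehat{\mathcal I}}V_I+(\widehat M+1)(\gamma-\delta)\le(M+1)(\gamma+\delta).\tag{B.2}$$

Let $e_m$ be the smaller of $\Delta/2$ and the distance from $\eta_m$ to the nearest estimate, with $e_m=\Delta/2$ if $\widehat M=0$. For $I=(s,e]$, write $V_I=\int_s^e\|\theta^0_{\lceil t\rceil}-\bar\theta_I\|^2\,dt$. The real windows $(\eta_m-e_m,\eta_m+e_m)$ are disjoint and contain no estimated cut. The $m$-th window therefore lies in the range of integration of a single $I\in\widehat{\mathcal I}$, and it contributes

$$e_m\big(\|\theta^0_{\eta_m}-\bar\theta_I\|^2+\|\theta^0_{\eta_m+1}-\bar\theta_I\|^2\big)\ge e_m\,\underline\rho\,\kappa_m^2/2$$

to $V_I$. Thus (B.2) yields

$$c_2\sum_{m=1}^M\kappa_m^2e_m+(\gamma-\delta)(\widehat M-M)\le2(M+1)\delta\le\gamma/2.\tag{B.3}$$

Since $\gamma-\delta>\gamma/2$, we obtain $\widehat M\le M$.

Let $j$ be the number of indices with $e_m=\Delta/2$. Each of the other $M-j$ change points has an estimate at distance less than $\Delta/2$, and these estimates are distinct. Hence $M-\widehat M\le j$. Now (B.1) and (B.3) give $2\gamma j-\gamma j\le\gamma/2$, so $j=0$.

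It follows that $\widehat M=M$ and $e_m=|\widehat\eta_m-\eta_m|$ for every $m$. Then (B.3) gives the claimed bound, with $C_\epsilon=4C_1/c_2$. ∎

### Appendix B.2. Proof of Corollary 3

If $M=0$, Theorem 2 applies directly. Let $M\ge1$. Since $\kappa^2\le4C_\beta^2d_0$, condition (4.4) gives both $\gamma\le c_\gamma\Delta\kappa^2$ and $\zeta\le\Delta$ as soon as

$$C_{snr}L^\xi\ge C_\lambda^2\max\{2C_\gamma/c_\gamma,\ 4C_\beta^2C_\zeta\}.$$

Theorem 2 then applies. If this inequality fails, $n\vee p$ is bounded by a constant $C$, and the probability bound is trivial. ∎

### Appendix B.3. Proof of Proposition 5

We first check that Lemma 1 is available even when $\lambda$ is small. Here $T$ contains every coordinate, so the lower bound (C.3) on the change in the penalty equals $-\mu\|h\|_1$. This bound and (C.4) are the only uses of the penalty, and both remain true when its actual weight is at most $\mu$. We may therefore run the proof for long intervals in Appendix C.1 with $\lambda\vee C_\lambda\sqrt L$ in place of $\lambda$. For large $n$, with probability at least $1-1/n$, (4.3) then holds with $\delta=O(\log n)$ on all intervals of length at least $n/10$.

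On this event, a partition with a single cut within $n/4$ of $\eta_1$ has $\sum_I(H_I+\gamma)\ge2\gamma-2\delta$. For $n/8<i\le n/4$, the partition with cuts $i-1,i,\eta_1$ has $\sum_I(H_I+\gamma)\le4\gamma+3\delta-U_i$. The first partition can be optimal only if $U_i\le2\gamma+5\delta$ for all these $i$. By (4.1) and independence, there is $C'>0$, not depending on $n$, such that

$$\pi_n\le1/n+(1-q_n)^{\lfloor n/8\rfloor},\qquad q_n=\mathbb P(|\varepsilon_1|>C'\log n).$$

If $nq_n$ is bounded, then $\mathbb P(|\varepsilon_1|>t)=O(e^{-t/C'})$ and the noise has an exponential moment. Otherwise $\pi_n\to0$ along a subsequence. For Cauchy and Student noise, $nq_n\to\infty$, so $\pi_n\to0$. ∎

## Appendix C. Proofs of useful lemmas

### Appendix C.1. Proof of Lemma 1

Choose

$$c_1=\frac{c_0}2,\quad C_1=1+\bar f+2c_0+\frac{2A}{c_0},\quad C_\lambda=1\vee\frac{2C_0C_1}{c_0},\quad C_\zeta=1\vee\Big(\frac A{c_0C_\beta}\Big)^2.$$

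**Long intervals.** Let $|I|\ge C_\zeta\lambda^2$. We use this only through its consequence

$$|I|\ge L\vee\Big(\frac{2A\lambda d_0}{c_0B}\Big)^2.\tag{C.1}$$

Define the deterministic quantities

$$\mu=\lambda\sqrt{|I|},\qquad D=V_I+\lambda^2d_0,\qquad r=C_1D/\mu.$$

Then $|I|r^2\ge D^2/\lambda^2\ge d_0V_I$. By Lemma 7, outside an event of probability at most $(n\vee p)^{-3}$,

$$N_I(r)\le C_0C_1D\sqrt L/\lambda\le c_0D/2.\tag{C.2}$$

Write $\bar\theta_I=(\bar\beta_I,b^0)$ and $h=(u,v)$. The vector $\widehat h=\widehat\theta_I-\bar\theta_I$ minimizes the convex function

$$\Phi(h)=G_I(\bar\theta_I+h)+\mu\|\bar\beta_I+u\|_1.$$

Consider any $h$ with $\|h\|_1=r$, and put $x=\|h_T\|_1$. As $\bar\beta_I$ is supported on $\mathcal S$,

$$\mu\|\bar\beta_I+u\|_1-\mu\|\bar\beta_I\|_1\ge\mu(r-2x).\tag{C.3}$$

Lemma 6 and (A.1), then minimization over $x$, and finally (C.1) give

$$R_I(\bar\theta_I+h)-2\mu x\ge\frac{c_0|I|x^2}{Ad_0(1+r/B)}-2\mu x\ge-\frac{A\lambda^2d_0}{c_0}\Big(1+\frac rB\Big)\ge-\frac{AD}{c_0}-\frac{\mu r}2.$$

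Combining this with (C.2), (C.3) and $R_I(\bar\theta_I)\le\bar fD/2$, we find

$$\Phi(h)-\Phi(0)\ge\frac{\mu r}2-\Big(\frac A{c_0}+\frac{\bar f}2+c_0\Big)D=\frac D2>0.$$

By convexity, $\Phi\le\Phi(0)$ on the segment from $0$ to $\widehat h$. That segment cannot meet the sphere $\|h\|_1=r$, so $\|\widehat h\|_1<r$. Lemma 6 and (C.2) now give

$$H_I\ge R_I(\widehat\theta_I)-N_I(r)\ge c_0V_I-c_0D/2\ge c_1V_I-\delta.$$

If $V_I=0$, then $G_I(\bar\theta_I)=0$, and $\Phi(\widehat h)\le\Phi(0)$ gives

$$H_I\le\mu\|\widehat h\|_1\le\mu r=\delta.\tag{C.4}$$

**Short intervals, under (4.2).** Let $|I|<C_\zeta\lambda^2$. By Markov's inequality,

$$\mathbb P\Big\{\sum_{i\in I}U_i>\sigma(|I|+3L)\Big\}\le2^{|I|}e^{-|I|-3L}\le(n\vee p)^{-3}.$$

Outside this event, nonnegativity of the loss gives $H_I\ge-\sigma(C_\zeta+3)\lambda^2$. Also $V_I\le\bar\rho C_\beta^2d_0|I|\le\bar\rho C_\beta^2C_\zeta\lambda^2d_0$. If $V_I=0$, comparison with the true parameter in (2.1) gives

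$$H_I\le\lambda\sqrt{|I|\vee L}\,d_0C_\beta\le C_\beta\sqrt{C_\zeta}\,\lambda^2d_0.$$

So (4.3) holds after enlarging the constant in $\delta$.

Each interval contributes one exceptional event. A union bound over at most $n^2$ intervals completes the proof. ∎

### Appendix C.2. Proof of Lemma 6

For $y\in\mathbb R$, let

$$\psi_k(y)=\mathbb E\{\rho_{\tau_k}(\varepsilon_1-b_k^0-y)-\rho_{\tau_k}(\varepsilon_1-b_k^0)\}=\int_0^y\{F(b_k^0+s)-F(b_k^0)\}\,ds.$$

The two expressions agree because both vanish at $0$ and have derivative $F(b_k^0+y)-\tau_k$. By independence of the noise and the covariates,

$$R_I(\bar\theta_I+h)=\sum_{i\in I}\frac1K\sum_{k=1}^K\mathbb E\,\psi_k\big(Z_{ik}^\top(g_i+h)\big).\tag{C.5}$$

The upper bound follows from $\psi_k(y)\le\bar fy^2/2$.

Since $\mathbb EX_{11}^2\ge\underline\rho$, we have $|X_{11}|\ge\sqrt{\underline\rho}$ with positive probability. Assumption 3(iii), applied to multiples of the first unit vector, shows that $f\ge\underline f$ within distance $B\sqrt{\underline\rho}$ of $b_k^0$. Consequently, for all $y\in\mathbb R$ and $|a|\le B\sqrt{\underline\rho}$,

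$$\psi_k(y)\ge\underline f\int_0^{|y|}\min\{s,|a|\}\,ds\ge\underline f\,(ay-a^2/2).\tag{C.6}$$

Put $t=\sqrt{\underline\rho}/(2\mathfrak M)\le1/2$ and $w=(1+\|h\|_1/B)^{-1}\le1$. As $\|g_i+wh\|_1\le2B$, we may apply (C.6) inside (C.5) with $a=tZ_{ik}^\top(g_i+wh)$. The cross terms cancel because $\sum_ig_i=0$, and we obtain

$$\begin{aligned}R_I(\bar\theta_I+h)&\ge\underline f\sum_{i\in I}\Big\{t\langle g_i+wh,\,g_i+h\rangle-\frac{t^2}2\|g_i+wh\|^2\Big\}\\&=\underline f\Big\{\Big(t-\frac{t^2}2\Big)V_I+\Big(tw-\frac{t^2w^2}2\Big)|I|\,\|h\|^2\Big\}\\&\ge\frac{\underline f\,t}2\big(V_I+w|I|\,\|h\|^2\big).\end{aligned}$$

Take $c_0=\underline f\,t/2$. ∎

### Appendix C.3. Proof of Lemma 7

For $\|h\|_1\le r$, the $i$-th summand of $G_I(\bar\theta_I+h)$ is at most $a_i=\mathfrak M(r+\|g_i\|_1)$ in absolute value. By (A.1) and the hypothesis on $r$,

$$s^2:=\sum_{i\in I}a_i^2\le2\mathfrak M^2(|I|r^2+Ad_0V_I)\le2\mathfrak M^2(1+A)|I|r^2.$$

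The bounded differences inequality gives $N_I(r)\le\mathbb EN_I(r)+s\sqrt{6L}$ with probability at least $1-e^{-3L}$.

To bound the mean, split the deviation into its value at $h=0$ and its increment. The value at $h=0$ has mean zero and variance at most $s^2$. The increment of the $k$-th check loss of observation $i$ is $\phi_{ik}(Z_{ik}^\top h)$, where

$$\phi_{ik}(y)=\rho_{\tau_k}(Y_i-Z_{ik}^\top\bar\theta_I-y)-\rho_{\tau_k}(Y_i-Z_{ik}^\top\bar\theta_I)$$

is 1-Lipschitz and vanishes at $0$. For each $k$, apply symmetrization, and then apply contraction and the maximal inequality conditionally on the data. This gives

$$\mathbb EN_I(r)\le s+\frac{4r}K\sum_{k=1}^K\mathbb E\Big\|\sum_{i\in I}\omega_iZ_{ik}\Big\|_\infty\le s+4\mathfrak Mr\sqrt{2|I|\log(2p+2K)}.$$

The lemma follows because $L\ge1$ and $\log(2p+2K)\le L+\log(2+2K)$. ∎

## References

[1] J. Bai, P. Perron, Estimating and testing linear models with multiple structural changes, Econometrica 66 (1998) 47–78.

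[2] A. Belloni, V. Chernozhukov, $\ell_1$-penalized quantile regression in high-dimensional sparse models, The Annals of Statistics 39 (2011) 82–130.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[4] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, 2011.

[5] H. Cho, H. Li, Tail-robust change point detection and estimation in high-dimensional regression, arXiv preprint arXiv:2612.22385 (2026).

[6] P. Fearnhead, G. Rigaill, Changepoint detection in the presence of outliers, Journal of the American Statistical Association 114 (2019) 169–183. Theorem numbering as in arXiv:1609.07363.

[7] F. Friedrich, A. Kempe, V. Liebscher, G. Winkler, Complexity penalized M-estimation: Fast computation, Journal of Computational and Graphical Statistics 17 (2008) 201–224.

[8] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, The Annals of Statistics 26 (1998) 755–770.

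[9] M. Lavielle, E. Moulines, Least-squares estimation of an unknown number of shifts in a time series, Journal of Time Series Analysis 21 (2000) 33–59.

[10] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[11] S. Lee, Y. Liao, M. H. Seo, Y. Shin, Oracle estimation of a change point in high-dimensional quantile regression, Journal of the American Statistical Association 113 (2018) 1184–1194.

[12] F. Leonardi, P. Bühlmann, Computationally efficient change point detection for high-dimensional regression, arXiv preprint arXiv:1601.03704 (2016).

[13] O. H. Madrid Padilla, S. Chatterjee, Risk bounds for quantile trend filtering, arXiv preprint arXiv:2007.07472 (2020).

[14] C. Qian, G. Wang, Z. Wang, C. Zou, Changepoint detection in complex models: Cross-fitting is needed, arXiv preprint arXiv:2411.07874 (2024).

[15] A. Rinaldo, D. Wang, Q. Wen, R. Willett, Y. Yu, Localizing changes in high-dimensional regression models, in: International Conference on Artificial Intelligence and Statistics, PMLR, 2021, pp. 2089–2097.

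[16] S. van de Geer, High-dimensional generalized linear models and the lasso, The Annals of Statistics 36 (2008) 614–645.

[17] X. Wang, B. Liu, X. Zhang, Y. Liu, Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity, Journal of the American Statistical Association 120 (2025) 976–989.

[18] H. Xu, D. Wang, Z. Zhao, Y. Yu, Change point inference in high-dimensional regression models under temporal dependence, arXiv preprint arXiv:2207.12453 (2022).

[19] Z. Yang, L. Zhang, B. Liu, Robust change point detection for high-dimensional linear models with tolerance for heavy tails, manuscript.

[20] Z. Yang, L. Zhang, S. Sun, B. Liu, Robust change point detection for high-dimensional linear models with tolerance for outliers and heavy tails, Canadian Journal of Statistics (2025).

[21] Y.-C. Yao, Estimating the number of change-points via Schwarz' criterion, Statistics & Probability Letters 6 (1988) 181–189.

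[22] H. Zou, M. Yuan, Composite quantile regression and the oracle model selection theory, The Annals of Statistics 36 (2008) 1108–1126.
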